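\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fmn}{f_{m,N}}
\newcommand{\est}{g_{m,N}^{R}}
\newcommand{\rate}{a_{N,R_0,\delta}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the convergence rates of least squares\\
in linear statistical inverse learning}
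\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helin established convergence rates, in probability and in expectation, for
least squares on finite-dimensional subspaces in a linear inverse problem with
random design. We derive both rates from one algebraic identity and one
exponential moment bound. The proof is self-contained and never inverts a
random matrix. It also shows that the restriction $2s-t+1>0$ between
smoothness and ill-posedness is unnecessary. The accompanying minimax lower
bound needs a hypothesis that its original proof uses without stating. We prove
it briefly under that hypothesis and show by example that it can fail otherwise.
\end{abstract}

\noindent{\bf Key words.} Inverse learning, regularization by projection,
random design, minimax rates.

\smallskip
\noindent{\bf AMS subject classifications.} 62G08, 62G20, 65J20.

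\section{Introduction}

An ill-posed equation observed at random points can be stabilized by fitting
the data in a finite-dimensional subspace. Helin \cite{helin} showed how fast
this method converges when the dimension is tuned to the sample size. His
analysis proceeds through perturbation bounds for the pseudoinverse of the
empirical normal operator. Here we multiply the normal equations by the inverse
of its \emph{population} counterpart instead. All randomness is then contained
in two averages of independent vectors, and the same estimate controls both.

We work in the setting of \cite{helin}. Let $\cH$ be a real separable
infinite-dimensional Hilbert space. Let $H_k$ be a reproducing kernel Hilbert
space on a Borel set $\dom\subset\R^d$, whose kernel is measurable and satisfies
$k(x,x)\le1$. Let $A:\cH\to H_k$ be linear, compact and injective, with
$\norm{A}\le1$. The unknown $f^\dagger\in\cH$ is observed through
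\begin{equation}\label{eq:model}
 y_n=(Af^\dagger)(x_n)+\delta\epsilon_n,\qquad n=1,\dots,N,
\end{equation}
where $\delta>0$, the points $x_n$ are drawn from a design measure $\nu$ on
$\dom$, the $\epsilon_n$ are standard normal, and all these variables are
independent. The normal operator $B_\nu$ on $\cH$ is defined by
$\langle B_\nu f,g\rangle=\int (Af)(Ag)\,d\nu$.

\begin{definition}
Subspaces $V_1\subset V_2\subset\cdots$ of $\cH$ are \emph{admissible} if
$\dim V_m=m$ and their union is dense. We write $P_m$ for the orthogonal
projection onto $V_m$, and $P_0=0$.
\end{definition}

Such a sequence is fixed throughout. The maximum likelihood estimator $\fmn$ is
the minimizer of $\sum_n((Af)(x_n)-y_n)^2$ over $f\in V_m$ that has least norm.
Smoothness is measured by the source set
\[
 \Theta(s,R_0)=\{f\in\cH:\ \norm{(I-P_m)f}\le R_0(m+1)^{-s}
 \text{ for all } m\ge0\}.
\]
Let $B_m=P_mB_\nu|_{V_m}:V_m\to V_m$, which as in \cite{helin} is taken to be
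positive definite, and let $\lambda_m$ be its smallest eigenvalue. The classes
of design measures are
\begin{align*}
 \cP^>(t,D_1)&=\{\nu:\ \lambda_m\ge D_1m^{-t}\text{ for all }m\ge1\},\\
 \cP^\times(D_2)&=\{\nu:\ \norm{B_m^{-1}P_mB_\nu(I-P_m)}\le D_2
   \text{ for all }m\ge1\},\\
 \cP^<(t,D_3)&=\{\nu:\ \lambda_m\le D_3m^{-t}\text{ for all }m\ge1\}.
\end{align*}
The parameters $s,t,R_0$ and $D_j$ are arbitrary positive numbers. The first
theorem bounds the error with high probability.

\begin{theorem}\label{thm:prob}
Let $\nu\in\cP^>(t,D_1)\cap\cP^\times(D_2)$ and $f^\dagger\in\Theta(s,R_0)$.
If $0<\eta<1$ and
\begin{equation}\label{eq:eta}
 \log(8/\eta)\le \sqrt N\lambda_m/12,
\end{equation}
then, with probability greater than $1-\eta$,
\[
 \norm{\fmn-f^\dagger}\le 2(1+D_2)R_0m^{-s}
 +\frac{12}{\sqrt{D_1}}\log\Big(\frac8\eta\Big)\,
 \frac{\delta\, m^{(t+1)/2}}{\sqrt N}.
\]
\end{theorem}

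For the main theorem, which concerns the expected error, the estimator is cut
off: put $\est=\fmn$ if $\norm{\fmn}\le R$, and $\est=0$ otherwise. Let
$\cM(\Theta',\cP')$ be the set of laws $\mu$ of $(x_1,y_1)$ with
$f^\dagger\in\Theta'$ and $\nu\in\cP'$. The dimension and the rate are
\[
 m_*=\Big(\frac{R_0\sqrt N}{\delta}\Big)^{\frac2{2s+t+1}},\qquad
 \rate=R_0\Big(\frac{\delta}{R_0\sqrt N}\Big)^{\frac{2s}{2s+t+1}}.
\]

\begin{theorem}\label{thm:exp}
Let $\cM'=\cM(\Theta(s,R_0),\cP^>(t,D_1)\cap\cP^\times(D_2))$. Let $m$ be $m_*$
rounded up or down, and let $R$ be any nonrandom radius with
\begin{equation}\label{eq:R}
 2R_0\le R\le C(\delta/\lambda_m+1),
\end{equation}
where $C\ge2R_0$ does not depend on $N$ or $\mu$. Then, for all $p>0$,
\[
 \sup_{\delta,R_0>0}\ \limsup_{N\to\infty}\ \sup_{\mu\in\cM'}
 \frac{(\E\norm{\est-f^\dagger}^p)^{1/p}}{\rate}
 \le 2(1+D_2)+\frac{24\max\{p,1\}}{\sqrt{D_1}}.
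\]
\end{theorem}

To state the lower bound, fix an orthonormal basis $(e_\ell)$ of $\cH$ such that
$e_1,\dots,e_m$ span $V_m$ for every $m$.

\begin{theorem}\label{thm:minimax}
Let $\cP'$ be a class of design measures containing some $\nu$ with
\begin{equation}\label{eq:diag}
 \langle B_\nu e_\ell,e_\ell\rangle\le D_4\ell^{-t}\quad\text{for all }\ell\ge1.
\end{equation}
Then, for all $p>0$ and with $\hat f$ ranging over all estimators,
\begin{equation}\label{eq:lower}
 \inf_{\delta,R_0>0}\ \liminf_{N\to\infty}\ \inf_{\hat f}\
 \sup_{\mu\in\cM(\Theta(s,R_0),\cP')}
 \frac{(\E\norm{\hat f-f^\dagger}^p)^{1/p}}{\rate}>0.
\end{equation}
\end{theorem}

\begin{remark}
Theorems \ref{thm:prob} and \ref{thm:exp} contain
\cite[Thms.~1.2 and 1.3]{helin} in full. The first of those results has an
additional error term proportional to $\delta m^t/N$. The second assumes
$2s-t+1>0$ and uses the right endpoint of \eqref{eq:R}. The left endpoint has
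the advantage of not depending on the unknown $\nu$.

Theorem \ref{thm:minimax} differs from \cite[Thm.~1.4]{helin}, which asserts
\eqref{eq:lower} for $\cP'=\cP^>\cap\cP^\times\cap\cP^<$ without assuming
\eqref{eq:diag}. The proof of \cite[Prop.~5.3(ii)]{helin} nevertheless uses
\eqref{eq:diag}, and proposition \ref{prop:example} shows that the assertion is
false if this hypothesis is simply omitted. When the $e_\ell$ are eigenvectors
of $B_\nu$ with decreasing eigenvalues, \eqref{eq:diag} just says that
$\nu\in\cP^<(t,D_4)$.
\end{remark}

\subsection{Literature overview}

Blanchard and M\"ucke \cite{bm} obtained minimax rates for spectral
regularization in inverse learning, and \cite{helin} adapts their scheme to
projections. The survey \cite[Sec.~3.3]{ahm} builds on the upper bounds of
\cite{helin}; we know of no other proof of them. The original proof uses four
perturbation bounds involving the empirical normal operator, a factorization of
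the noise term with the Cordes inequality, a Bernstein inequality in Hilbert
space, a lemma for integrating restricted tail bounds, and a chi-square estimate
for the cut-off. In their place we use three lemmas, each proved in a few lines.

The underlying techniques are not ours. Uniformly bounded least squares
projections are classical in deterministic regularization, see
\cite{kindermann}. In random design regression, normalizing by the population
Gram matrix is standard \cite{cdl,hkz}, usually in combination with matrix
concentration inequalities. Cohen, Davenport and Leviatan \cite{cdl} use
truncation to dispose of bad designs. Closest to lemma \ref{lem:identity} is the
deterministic inequality of Kuchibhotla, Brown, Buja and Cai
\cite[Thm.~2.1]{kbbc}, who absorb the fluctuation of the Gram matrix into the
left-hand side. They work in the prediction norm and mention that a Euclidean
variant is possible. We carry out the absorption on all of $\cH$, around
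$f^\dagger$ itself, so that it takes care of the random approximation error as
well. Lemma \ref{lem:cosh} is an elementary instance of the hyperbolic cosine
method of Pinelis and Sakhanenko \cite{ps,pinelis}, and the lower bound follows
Assouad's method \cite[Sec.~2.7]{tsybakov}. No result from these works is
assumed below.

Section \ref{sec:prelim} sets up notation and proves the inequality for sums
that we need. Theorems \ref{thm:prob} and \ref{thm:exp} are proved in sections
\ref{sec:conc} and \ref{sec:exp}. Section \ref{sec:minimax} treats the lower
bound, and section \ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

Write $u\otimes v$ for the operator $f\mapsto\langle f,v\rangle u$, whose
Hilbert--Schmidt norm is $\norm u\norm v$. With $\phi_x=A^*k(x,\cdot)$ and
$x\sim\nu$, the reproducing property gives
\[
 (Af)(x)=\langle f,\phi_x\rangle,\qquad \norm{\phi_x}\le1,\qquad
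 B_\nu=\E\,\phi_x\otimes\phi_x .
\]
Define
\[
 \psi_x=B_m^{-1}P_m\phi_x,\qquad \tau_m=\Tr B_m^{-1},\qquad
 \sigma=\sqrt{\tau_m/N}.
\]
Since $\norm{B_m^{-1}}\le\tau_m$ and $\E\,\psi_x\otimes\psi_x=B_m^{-1}$ on $V_m$,
\begin{equation}\label{eq:psi}
 \norm{\psi_x}\le\tau_m,\qquad \E\norm{\psi_x}^2=\tau_m .
\end{equation}
Moreover $\tau_m\le m/\lambda_m$ and
$m\lambda_m\le\Tr B_m=\E\norm{P_m\phi_x}^2\le1$. For $\nu\in\cP^>(t,D_1)$ this
gives
\begin{equation}\label{eq:sigma}
 \sigma\le\frac1{\sqrt N\lambda_m}\qquad\text{and}\qquad
 \sigma\le\frac{m^{(t+1)/2}}{\sqrt{D_1N}}.
\end{equation}

\begin{lemma}\label{lem:cosh}
If $\xi_1,\dots,\xi_N$ are i.i.d.\ integrable random vectors in a real separable
Hilbert space, then
\[
 \E\cosh\Big\|\sum_{n=1}^N(\xi_n-\E\xi_n)\Big\|\le\big(\E\cosh\norm{2\xi_1}\big)^N.
\]
\end{lemma}

\begin{proof}
The function $\gamma(c)=\cosh\sqrt c=\sum_j c^j/(2j)!$ is convex on $[0,\infty)$,
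so $\gamma(c+b)+\gamma(c-b)$ is nondecreasing in $b\in[0,c]$. Take
$c=\norm u^2+\norm v^2$ and raise $b$ from $2|\langle u,v\rangle|$ to
$2\norm u\norm v$. This gives
\begin{align*}
 \cosh\norm{u+v}+\cosh\norm{u-v}
 &\le\cosh(\norm u+\norm v)+\cosh(\norm u-\norm v)\\
 &=2\cosh\norm u\cosh\norm v.
\end{align*}
Hence $\E\cosh\norm{u+\zeta}\le\cosh\norm u\;\E\cosh\norm\zeta$ for every
symmetric random vector $\zeta$. Let $(\xi_n')$ be an independent copy of
$(\xi_n)$. Use Jensen's inequality, and then apply the last bound to one
symmetric summand at a time:
\[
 \E\cosh\Big\|\sum_n(\xi_n-\E\xi_n)\Big\|
 \le\E\cosh\Big\|\sum_n(\xi_n-\xi_n')\Big\|
 \le\big(\E\cosh\norm{\xi_1-\xi_1'}\big)^N.
\]
Finally,
$\cosh\norm{\xi_1-\xi_1'}\le\frac12(\cosh\norm{2\xi_1}+\cosh\norm{2\xi_1'})$ by
convexity.
\end{proof}

\section{Concentration result}\label{sec:conc}

In this section and the next, $\nu\in\cP^>(t,D_1)\cap\cP^\times(D_2)$ and
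$f^\dagger\in\Theta(s,R_0)$. The two averages that govern the error are
\[
 \widehat Q=\frac1N\sum_{n=1}^N\psi_{x_n}\otimes\phi_{x_n}
 \qquad\text{and}\qquad
 w=\frac1N\sum_{n=1}^N\epsilon_n\psi_{x_n}.
\]
Their means are $Q=B_m^{-1}P_mB_\nu$ and $0$. Note that $Qf=f$ for $f\in V_m$.

\begin{lemma}\label{lem:identity}
Whenever $\norm{\widehat Q-Q}_\HS\le\frac12$, we have
\[
 \norm{\fmn-f^\dagger}\le2(1+D_2)R_0m^{-s}+2\delta\norm w .
\]
\end{lemma}

\begin{proof}
Put $r=\fmn-f^\dagger$. By \eqref{eq:model}, the normal equations read
$\sum_n(\langle r,\phi_{x_n}\rangle-\delta\epsilon_n)P_m\phi_{x_n}=0$.
Applying $B_m^{-1}/N$ gives $\widehat Qr=\delta w$. Since $I-Q$ vanishes on
$V_m$, we also have $(I-Q)r=(Q-I)f^\dagger$. Therefore
\begin{equation}\label{eq:identity}
 r=(Q-I)f^\dagger+(Q-\widehat Q)r+\delta w .
\end{equation}
The first term equals $(Q-I)(I-P_m)f^\dagger$. Its norm is at most
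$(1+D_2)R_0m^{-s}$, because $\norm{Q(I-P_m)}\le D_2$. The second term has norm
at most $\norm r/2$ and is absorbed into the left-hand side.
\end{proof}

\begin{lemma}\label{lem:moment}
If $\sigma\le1$, then both $W=\norm{\widehat Q-Q}_\HS$ and $W=\norm w$ satisfy
\[
 \E\exp\Big(\frac W{2\sigma}\Big)\le6 .
\]
\end{lemma}

\begin{proof}
We have $W/(2\sigma)=\norm{\sum_n(\xi_n-\E\xi_n)}$, where
$\xi_n=\psi_{x_n}\otimes\phi_{x_n}/(2N\sigma)$ in the space of Hilbert--Schmidt
operators, or $\xi_n=\epsilon_n\psi_{x_n}/(2N\sigma)$ in $\cH$. Put
$z=\norm{\psi_{x_1}}/(N\sigma)$. Then $\norm{2\xi_1}\le z$ in the first case and
$\norm{2\xi_1}=|\epsilon_1|z$ in the second. By \eqref{eq:psi},
$z\le\sigma\le1$ and $\E z^2=1/N$. Since
\[
 \cosh z\le \exp(z^2/2)=\E[\cosh(\epsilon_1z)\mid x_1]
 \qquad\text{and}\qquad \exp(z^2/2)\le1+z^2,
\]
in both cases $\E\cosh\norm{2\xi_1}\le1+1/N$. Lemma \ref{lem:cosh} and
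$\exp\le2\cosh$ now give the bound $2(1+1/N)^N\le6$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:prob}]
Let $L=\log(8/\eta)>1$. By \eqref{eq:eta} and \eqref{eq:sigma},
$6L\sigma\le\frac12$, and in particular $\sigma\le1$. For either choice of $W$,
lemma \ref{lem:moment} and Markov's inequality give
\[
 \Prob(W>6L\sigma)\le6\exp(-3L)=6(\eta/8)^3<\eta/2 .
\]
So, with probability greater than $1-\eta$, lemma \ref{lem:identity} applies and
$\norm w\le6L\sigma$. The second bound in \eqref{eq:sigma} finishes the proof.
\end{proof}

\section{Expected reconstruction error}\label{sec:exp}

Once $R\ge2R_0$, the cut-off cannot increase the error. We therefore need no
estimate of how often it is active.

\begin{proposition}\label{prop:risk}
If $R\ge2R_0$, $\sigma\le1$ and $p\ge1$, then
\begin{equation}\label{eq:risk}
 \big(\E\norm{\est-f^\dagger}^p\big)^{1/p}
 \le2(1+D_2)R_0m^{-s}+24p\,\delta\sigma+12R\exp\Big(-\frac1{4p\sigma}\Big).
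\end{equation}
\end{proposition}

\begin{proof}
The source condition includes $\norm{f^\dagger}\le R_0$. If $\norm{\fmn}>R$, then
\[
 \norm{\est-f^\dagger}=\norm{f^\dagger}\le R-R_0\le\norm{\fmn-f^\dagger}.
\]
Thus $\norm{\est-f^\dagger}\le\min\{\norm{\fmn-f^\dagger},2R\}$ in all cases, and
lemma \ref{lem:identity} gives
\[
 \norm{\est-f^\dagger}\le2(1+D_2)R_0m^{-s}+2\delta\norm w
 +2R\,\mathbf 1\{\norm{\widehat Q-Q}_\HS>\tfrac12\}.
\]
By lemma \ref{lem:moment}, the event in the last term has probability at most
$6\exp(-1/(4\sigma))$. By the same lemma and the inequality $u^p\le p^p\exp(u)$
for $u\ge0$, we have $\E\norm w^p\le6(2p\sigma)^p$. The triangle inequality in
$L^p$ yields \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:exp}]
By Jensen's inequality we may assume $p\ge1$. Fix $\delta$ and $R_0$, and let
$N\to\infty$. Then $m/m_*\to1$, and
\[
 \rate=R_0m_*^{-s}=\delta m_*^{(t+1)/2}/\sqrt N .
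\]
By \eqref{eq:sigma}, $\delta\sigma\le(1+o(1))D_1^{-1/2}\rate$ uniformly over
$\cM'$. Hence $\sigma$ decays at least like a negative power of $N$, while
$R\le C(\delta m^t/D_1+1)$ grows at most polynomially. So \eqref{eq:risk} holds
for large $N$, and its last term is $o(\rate)$ uniformly over $\cM'$. The other
two terms sum to at most $(2(1+D_2)+24pD_1^{-1/2}+o(1))\,\rate$.
\end{proof}

\section{Minimax optimality}\label{sec:minimax}

\subsection{Preliminaries}

Let $\Phi$ be the standard normal distribution function and $|\cdot|$ the
Euclidean norm on $\R^N$. Suppose that a uniformly random sign $\omega$ is to be
guessed from one draw of $\mathcal N(b+\omega v,\delta^2I)$, where $b,v\in\R^N$
are known. Every guess errs with probability at least half the integral of the
minimum of the two densities, that is, at least
\begin{equation}\label{eq:test}
 \Phi(-|v|/\delta).
\end{equation}

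\subsection{Proof of strong minimax optimality}

\begin{proof}[Proof of theorem \ref{thm:minimax}]
Fix $\nu\in\cP'$ satisfying \eqref{eq:diag}. Put $m=\lceil m_*\rceil$,
$h=R_0(2m)^{-s}/\sqrt m$ and
\[
 f_\omega=h\sum_{\ell=m+1}^{2m}\omega_\ell e_\ell,\qquad \omega_\ell\in\{-1,1\}.
\]
Each $f_\omega$ lies in $V_{2m}$ and has norm $R_0(2m)^{-s}$, so it belongs to
$\Theta(s,R_0)$. Draw $\omega$ uniformly, independently of design and noise, and
let $f^\dagger=f_\omega$. Given an estimator $\hat f$, guess $\omega_\ell$ by the
sign of $\langle\hat f,e_\ell\rangle$, counting zero as positive. If $F\in[0,1]$
is the fraction of wrong guesses, then $\norm{\hat f-f_\omega}^2\ge mh^2F$.

Condition on the design and on all signs but $\omega_\ell$. By \eqref{eq:test},
the guess of $\omega_\ell$ is wrong with probability at least $\Phi(-z_\ell)$,
where $z_\ell=h\delta^{-1}(\sum_n\langle e_\ell,\phi_{x_n}\rangle^2)^{1/2}$. Now
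\[
 \E z_\ell^2=Nh^2\delta^{-2}\langle B_\nu e_\ell,e_\ell\rangle
 \le D_4NR_0^2\delta^{-2}m^{-2s-t-1}\le D_4 .
\]
Since $z\mapsto\Phi(-z)$ is convex and decreasing on $[0,\infty)$, we obtain
$\E F\ge c:=\Phi(-\sqrt{D_4})$. With $q=\max\{1,p/2\}$ it follows that
$\E F^{p/2}\ge\E F^q\ge c^q$. Hence, for at least one value of $\omega$, the
$L^p$ error of $\hat f$ is at least $c^{q/p}R_0(2m)^{-s}$. After division by
$\rate$ this bound tends to $2^{-s}c^{q/p}$, which does not depend on $\delta$ or
$R_0$.
\end{proof}

\subsection{The smallest eigenvalue does not suffice}

The noise enters \eqref{eq:risk} through $\tau_m$, which can be much smaller than
$m/\lambda_m$. In the following example this happens for every design in the
class.

\begin{proposition}\label{prop:example}
Let $s=2$ and $t=4$, so that $2s-t+1>0$. There are $A$ and $(V_m)$ such that
$\cP'=\cP^>(4,\frac12)\cap\cP^\times(1)\cap\cP^<(4,8)$ is nonempty and
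\eqref{eq:lower} fails for every $p>0$.
\end{proposition}

\begin{proof}
Take $\dom=\{1,2,\dots\}$ and $\cH=H_k=\ell^2(\dom)$, and let the first $m$ unit
vectors span $V_m$. Split $\dom$ into the blocks $J_n=\{n,\dots,2n-1\}$,
$n=1,2,4,8,\dots$. Let $A$ be block diagonal with blocks $U_n\Lambda_n$, where
$U_n$ is an orthogonal matrix with entries $\pm n^{-1/2}$ (a normalized Hadamard
matrix) and $\Lambda_n=\diag(n^{-1},n^{-1/2},\dots,n^{-1/2})$. Then $A$ is compact
and injective, $\norm A=1$, and $B_\nu$ is block diagonal with blocks
\[
 G_n=\Lambda_nU_n^{\top}\diag\big(\nu(\{x\})\big)_{x\in J_n}U_n\Lambda_n .
\]
The probability measure with mass $1/(2n^2)$ at each point of $J_n$ gives
$G_n=\frac12\diag(n^{-4},n^{-3},\dots,n^{-3})$. For this measure $B_\nu$ is
diagonal and $\lambda_m=\frac12n^{-4}$ when $m\in J_n$, so it belongs to $\cP'$.

Now let $\nu\in\cP'$ be arbitrary. Then
$\norm{G_n^{-1}}\le1/\lambda_{2n-1}\le32n^4$. All entries of $U_n$ have the same
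modulus, so the diagonal of $G_n^{-1}$ is proportional to $(n^2,n,\dots,n)$. The
trace of $G_n^{-1}$ is thus at most twice its first diagonal entry, hence at most
$64n^4$. Summing over blocks gives $\tau_m\le70m^4$ whenever $m+1$ is a power of
two. Choose such an $m$ of order $N^{1/8}$, and $R=2R_0$. Then
$\sigma=O(N^{-1/4})$, and \eqref{eq:risk} bounds the $L^p$ error of $\est$ by
$O(N^{-1/4})$, uniformly over $\cM(\Theta(2,R_0),\cP')$. This estimator does not
depend on $\nu$, whereas $\rate$ has the larger order $N^{-2/9}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Both upper bounds of \cite{helin} follow from the identity \eqref{eq:identity}
and from the fact that $\widehat Q$ and $w$ fluctuate on the common scale
$\sigma$. This also explains why the restriction $2s-t+1>0$ disappears. The
original proof approximates $B_\nu$ to within $\lambda_m/2$, for which it needs
$N\gg m^{2t}$. To approximate $Q$ to within $1/2$ it suffices that
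$N\gg m^{t+1}$, and the balancing dimension $m_*$ always satisfies this.

\end{document}
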